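# The Noiseless Binary Energy Harvesting Channel with Entanglement and Non-Signaling Assistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless energy harvesting channels with i.i.d. harvests and a finite battery, when the two terminals share a correlated resource in advance. With binary inputs and a unit-sized battery, there is a gap between the capacity and the genie bound that gives the battery state to the decoder. We ask how much of this gap can be closed by a resource that cannot itself carry information. We show that entanglement of any finite dimension closes none of it, at any harvesting rate, whereas non-signaling correlations close all of it. For binary inputs, any finite battery, and Bernoulli($q$) harvests with $0<q<1$, we determine the non-signaling assisted capacity and show that the entanglement-assisted capacity is strictly smaller. Entanglement remains useless for the ternary channel, and whenever each symbol is either free or consumes a full battery. It is not useless for all noiseless energy harvesting channels: we construct one, with a battery of size 20 and a very large alphabet, where it gives a small but strictly positive gain.

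## I. Introduction

We study a transmitter that draws its energy from a random source through a finite battery. The battery level determines which symbols can be sent. The encoder knows this level causally and the decoder does not. Even over a noiseless link, the decoder therefore cannot tell a deliberate silence from an empty battery, and rate is lost.

References [1]–[5] study the capacity of such channels. Reference [2] treats the Gaussian channel with an infinite battery, and [3], [4] give multi-letter expressions and bounds for finite batteries. Reference [1] studies the noiseless binary energy harvesting channel (BEHC) with a unit-sized battery and Bernoulli($q$) harvests. It represents the BEHC as a timing channel whose state is the recharge time, and applies Shannon strategies [6] to that channel. It also gives two upper bounds. One measures how much of the state leaks to the decoder. The other reveals the state through a genie, and equals

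$$C^{genie}=\max_{p\in[0,1]}\frac{qH_2(p)}{q+p(1-q)} \tag{1}$$

where $H_2$ is the binary entropy function. Reference [5] computes the BEHC capacity to any precision by convex optimization. At $q=0.5$, the capacity is $0.6109$ and the genie bound is $0.6942$.

A separate line of work asks whether correlations shared in advance can increase capacity. For a memoryless classical channel without state, neither entanglement [7] nor a general non-signaling resource [8] does so. Causal state information changes this. Reference [9] gives an entanglement-assisted capacity expression for i.i.d. states, with auxiliary systems of unbounded dimension. Reference [10] shows that entanglement can give a strict gain, even on a noiseless channel whose state only restricts the inputs. Its first example is an input plus a causally known state modulo 5, which closely resembles the timing channel of [1]. Reference [11] shows that, for finite memoryless channels with i.i.d. states, non-signaling assistance is worth as much as telling the state to the decoder.

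These results suggest a question that, to our knowledge, has not been asked: can shared entanglement do any part of the work of the genie in (1)? The leakage bound of [1] and the converse of [5] do not answer it, because they condition on a classical strategy. An entangled encoder can perform incompatible measurements for different recharge times, so there is no such strategy to condition on.

In this paper, we show that entanglement does not increase the capacity of the noiseless unit-battery BEHC, for any $q$. At every block length, each entangled encoder is matched by a classical one with the same output distribution and no less mutual information. The proof combines an operator version of an inequality of Li and El Gamal [12] with a monotonicity property of the timing channel. Next, for binary inputs, any finite battery and $0<q<1$, we find the non-signaling assisted capacity and show that entanglement falls strictly short of it. For a unit battery this capacity is exactly (1). Finally, we extend the first result to noiseless channels whose symbols cost either nothing or a full battery, and show by an example that some restriction on the channel is necessary.

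## II. Channel Model

The input alphabet is finite. Symbol $x$ has an integer cost $\kappa(x)\in\{0,\dots,E_{max}\}$, and at least one symbol is free. The harvests $E_i\in\{0,\dots,E_{max}\}$ are i.i.d., and $E_i$ arrives just before slot $i$. The available energy $S_i$ and the leftover energy $L_i$ satisfy

$$S_i=\min\{L_{i-1}+E_i,\,E_{max}\},\qquad L_i=S_i-\kappa(X_i),\qquad L_0=0. \tag{2}$$

An input sequence is *feasible* if $L_i\ge0$ for all $i$. The encoder knows $E^i$ in slot $i$. The decoder receives $X^n$ without noise and does not see the harvests. This is the transmit first model of [1] with the harvest index shifted by one.

In the *binary channel*, $X_i\in\{0,1\}$, $\kappa(x)=x$, and $E_i$ is Bernoulli($q$). We reserve the name BEHC for the binary channel with $E_{max}=1$. Logarithms are to base 2. The message $W$ is uniform on $M$ values, and capacities are defined by vanishing average error probability $P_e$.

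### A. Unassisted Codes

Let $C$ be the unassisted capacity. If $U$ is a random causal strategy for $n$ slots, independent of the harvests, then

$$I(U;X^n)\le nC. \tag{3}$$

Indeed, the encoder can disregard its leftover energy after every $n$ slots. Successive blocks then form a memoryless channel from $U$ to $X^n$, over which the rate $I(U;X^n)$ is achievable.

### B. Entanglement-Assisted Codes

We follow [10]. The encoder holds a quantum system $A$ and the decoder holds $B$. Their joint state is independent of the message and the harvests, and has arbitrary finite dimension. In slot $i$, the encoder applies to $A$ an instrument depending on $(W,E^i,X^{i-1})$, whose outcome is a feasible $X_i$. The decoder measures $B$ after receiving $X^n$. We denote the capacity by $C_{EA}$.

Let $R=(W,B)$. Let $\omega_{x^i|e^i}\ge0$ be the unnormalized state of $R$ on the event $X^i=x^i$, given harvests $e^i$. Instruments preserve trace, so

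$$\sum_{x_i}\omega_{x^i|e^i}=\omega_{x^{i-1}|e^{i-1}},\qquad \omega_{x^i|e^i}=0\ \text{ if $x^i$ is infeasible for $e^i$}. \tag{4}$$

We write $\omega_{x^i}=\sum_{e^i}p(e^i)\,\omega_{x^i|e^i}$. Since $I(W;B)=0$, Fano's inequality and data processing give

$$(1-P_e)\log M-1\le I(W;B,X^n)=I(W;X^n|B)\le I(R;X^n). \tag{5}$$

### C. Non-Signaling Assisted Codes

We follow [11]. A code is a conditional distribution $\mathsf Q(x^n,\hat w\,|\,w,e^n,y^n)$, supported on feasible $x^n$, where $y^n$ is the decoder's input and $\hat w$ is its estimate. It must satisfy three conditions:

1. The law of $X^n$ does not depend on $y^n$.
2. The law of $\hat W$ does not depend on $(w,e^n)$.
3. The law of $(X^i,\hat W)$ does not depend on $e_{i+1}^n$.

Over the noiseless channel, the probability of correct decoding is

$$1-P_e=\frac1M\sum_{w,e^n,x^n}p(e^n)\,\mathsf Q(x^n,w\,|\,w,e^n,x^n). \tag{6}$$

We denote the capacity by $C_{NS}$. Each class of codes contains the previous one, so $C\le C_{EA}\le C_{NS}$.

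## III. A State Leakage Bound with Entanglement

For a deterministic classical encoder, the entropy of the output given the message is the information leaked about the harvests [1]. In view of (5), the corresponding quantity here is $H(X^n|R)$. The lemma in this section is our tool for bounding it from below.

Let $f(\theta)=\theta\log\theta$, with $f(0)=0$. For operators $0\le\sigma\le\rho$, not necessarily normalized, let $D(\sigma\|\rho)=\operatorname{Tr}\sigma(\log\sigma-\log\rho)$. If a classical outcome $T=t$ leaves $R$ in the unnormalized state $\sigma_t$, and $\rho=\sum_t\sigma_t$ has unit trace, then

$$-H(T|R)=\sum_tD(\sigma_t\|\rho). \tag{7}$$

For commuting operators, the following is the inequality behind [12, Prop. 1].

**Lemma 1.** *Let $Z$ take finitely many values with probabilities $a_z$, and let $0\le\sigma_z\le\rho$ for all $z$. Let $p(\theta)$, $0<\theta\le1$, be the non-increasing step function that equals $\operatorname{Tr}\sigma_z$ on an interval of length $a_z$, for each $z$. Then*

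$$D\Big(\sum_za_z\sigma_z\,\Big\|\,\rho\Big)\le\int_0^1p(\theta)f'(\theta)\,d\theta=\int_0^\infty f\big(\Pr[\operatorname{Tr}\sigma_Z>\lambda]\big)\,d\lambda. \tag{8}$$

**Proof:** We work on the support of $\rho$. Replacing $\sigma_z$ by $(1-\epsilon)\sigma_z+\epsilon\rho$ and letting $\epsilon\to0$, we may assume that every $\sigma_z$ is positive definite.

Set $\sigma(\theta)=\sigma_z$ on the interval assigned to $z$, and let $\tau(\theta)=\int_0^\theta\sigma(\theta')\,d\theta'$. Then $0<\tau(\theta)\le\theta\rho$. The logarithm is operator monotone [13], so $\log\tau(\theta)-\log\rho\le(\log\theta)I$. Hence, except at finitely many points,

$$\frac{d}{d\theta}D(\tau(\theta)\|\rho)=\operatorname{Tr}\sigma(\theta)\big(\log\tau(\theta)-\log\rho+(\log\mathrm e)I\big)\le p(\theta)f'(\theta).$$

Since $D(\tau(\theta)\|\rho)\to0$ as $\theta\to0$, integration gives the inequality.

For the equality, write $p(\theta)=\int_0^\infty\mathbf 1\{p(\theta)>\lambda\}\,d\lambda$ and exchange the integrals. The set $\{p>\lambda\}$ is an interval that starts at 0 and has length $\Pr[\operatorname{Tr}\sigma_Z>\lambda]$. ∎

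## IV. Entanglement-Assisted Capacity of the BEHC

### A. One Use of the Timing Channel

Suppose that the battery has just been emptied and $m$ slots remain. Let $Z\in\{0,\dots,m\}$ be the number of these slots that pass before energy is available. Let $T\in\{1,\dots,m+1\}$ be the position of the next 1, where $T=m+1$ means that there is none. The energy constraint is $T>Z$. We write $a_z=\Pr[Z=z]$ and $F_t=\Pr[Z<t]$.

A *schedule* is a sequence $0=t_0<t_1<\dots<t_k=m+1$. An encoder following it takes $T$ to be the first $t_j$ exceeding $Z$, so that $\Pr[T=t_j]=F_{t_j}-F_{t_{j-1}}$. The modulo encoder of [1] uses periodic schedules, and the policies of [5] use random ones. We next show that, whatever reward is attached to each value of $T$, no quantum strategy beats the best schedule.

**Lemma 2.** *Let $Z$ have any distribution on $\{0,\dots,m\}$. Let $\sigma_{t|z}\ge0$ satisfy $\sum_{t=1}^{m+1}\sigma_{t|z}=\rho$ for every $z$, and $\sigma_{t|z}=0$ for $t\le z$. Put $\sigma_t=\sum_za_z\sigma_{t|z}$. Then, for all real $r_1,\dots,r_{m+1}$,*

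$$\sum_t\big[D(\sigma_t\|\rho)+r_t\operatorname{Tr}\sigma_t\big]\le\operatorname{Tr}\rho\cdot\max_{\text{schedules}}\big(\mathbb E[r_T]-H(T)\big). \tag{9}$$

**Proof:** By continuity, we may assume that all $a_z>0$. The function $\psi_t(\theta)=f(\theta)+r_t\theta$ is convex and vanishes at 0. Define

$$v_{m+1}=0,\qquad v_s=\max_{t>s}\big[\psi_t(F_t-F_s)+v_t\big],\quad s=m,\dots,0.$$

Then $v_0$ is the maximum in (9), and

$$v_s-v_t\ge\psi_t(F_t-F_s)\qquad\text{for all }s\le t. \tag{10}$$

We give idle time $z$ the price $\pi_z=(v_z-v_{z+1})/a_z$ per unit of probability, so that $\sum_za_z\pi_z=v_0$.

We first show that the prices are non-increasing. Fix $1\le s\le m$, and let $t\ge s+1$ attain the maximum defining $v_s$. Then

$$\pi_{s-1}\ge\frac{\psi_t(F_t-F_{s-1})-\psi_t(F_t-F_s)}{a_{s-1}}\ge\frac{\psi_t(F_t-F_s)-\psi_t(F_t-F_{s+1})}{a_s}\ge\pi_s \tag{11}$$

where the outer inequalities use (10) at $s-1$ and $s+1$, and the middle one is convexity.

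We next show that, for every $t$ and every set $\mathcal A\subseteq\{0,\dots,t-1\}$,

$$\psi_t(\Pr[Z\in\mathcal A])\le\sum_{z\in\mathcal A}a_z\pi_z. \tag{12}$$

Let $\Pi(\theta)$ be the minimum of $\sum_{z<t}b_z\pi_z$ subject to $0\le b_z\le a_z$ and $\sum_{z<t}b_z=\theta$. By (11), the minimum is attained by filling $z=t-1,t-2,\dots$ in this order. Thus $\Pi(F_t-F_s)=v_s-v_t$ for $s\le t$, and $\Pi$ is linear between these points. By (10), $\psi_t\le\Pi$ at these points. Since $\psi_t$ is convex, $\psi_t\le\Pi$ on all of $[0,F_t]$. The right side of (12) is at least $\Pi(\Pr[Z\in\mathcal A])$, so (12) follows.

Finally, fix $t$, and for $\lambda>0$ let $\mathcal A_\lambda=\{z:\operatorname{Tr}\sigma_{t|z}>\lambda\}\subseteq\{0,\dots,t-1\}$. Since $0\le\sigma_{t|z}\le\rho$ and $\operatorname{Tr}\sigma_t=\int_0^\infty\Pr[Z\in\mathcal A_\lambda]\,d\lambda$, Lemma 1 and (12) give

$$D(\sigma_t\|\rho)+r_t\operatorname{Tr}\sigma_t\le\int_0^\infty\psi_t(\Pr[Z\in\mathcal A_\lambda])\,d\lambda\le\sum_za_z\pi_z\operatorname{Tr}\sigma_{t|z}.$$

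Summed over $t$, the right side is $v_0\operatorname{Tr}\rho$. ∎

### B. Capacity

We call $x^i$ a *renewal prefix* if $i=0$ or $x_i=1$. A *scheduling strategy* $u$ for $n$ slots specifies the schedule to be followed after each renewal prefix. There are finitely many such strategies, and all are causal and unassisted. Let $P_u$ be the distribution of $X^n$ under $u$.

**Theorem 1.** *Consider the noiseless unit-battery BEHC with any $q\in[0,1]$. For every $n$ and every entanglement-assisted encoder, there is a random scheduling strategy $U$, independent of the harvests, that gives the same distribution of $X^n$ and satisfies*

$$I(U;X^n)\ge I(R;X^n). \tag{13}$$

*Consequently, $C_{EA}=C$.*

**Proof:** Fix a function $r:\{0,1\}^n\to\mathbb R$, and write $\phi(\sigma)=\operatorname{Tr}\sigma\log\sigma$. For a renewal prefix $x=x^i$, let $V(x)$ be the maximum of $\mathbb E[r(X^n)]-H(X^n)$ over scheduling strategies that continue $x$ from an empty battery. We show by backward induction on $i$ that

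$$\sum_{y\in\{0,1\}^n\text{ extending }x}\big[\phi(\omega_y)+r(y)\operatorname{Tr}\omega_y\big]-\phi(\omega_x)\le V(x)\operatorname{Tr}\omega_x. \tag{14}$$

For $i=n$, this holds with equality. For $i<n$, put $m=n-i$, and define

$$x[t]=x\,0^{t-1}1,\quad r_t=V(x[t])\quad(t\le m),\qquad x[m+1]=x\,0^m,\quad r_{m+1}=r(x\,0^m).$$

By the chain rule for entropy, $V(x)$ is the maximum in (9) for these rewards. Since $\sum_t\omega_{x[t]}=\omega_x$, the induction hypothesis bounds the left side of (14) by

$$\sum_t\big[D(\omega_{x[t]}\|\omega_x)+r_t\operatorname{Tr}\omega_{x[t]}\big]. \tag{15}$$

The battery is empty after $x$, so the idle time $Z$ is a function of $E_{i+1}^n$ alone. Let $\sigma_{t|z}$ be the average of $\omega_{x[t]|e}$ over the harvests $e$, conditioned on $Z=z$. If $a_z=0$, instead set $\sigma_{m+1|z}=\omega_x$ and all other $\sigma_{t|z}=0$. By (4) and the independence of $Z$ and $E^i$,

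$$\sum_t\sigma_{t|z}=\omega_x,\qquad\sigma_{t|z}=0\ \text{ for }t\le z,\qquad\sum_za_z\sigma_{t|z}=\omega_{x[t]}.$$

Lemma 2 now bounds (15) by $V(x)\operatorname{Tr}\omega_x$, which completes the induction.

Let $P$ be the distribution of $X^n$ under the assisted encoder. For the empty prefix, (14) reads

$$\mathbb E_P[r]-H(X^n|R)\le\max_u\big(\mathbb E_{P_u}[r]-H(P_u)\big)\qquad\text{for all }r. \tag{16}$$

We claim that $(P,H(X^n|R))$ lies in the convex hull of the rays $\{(P_u,\eta):\eta\ge H(P_u)\}$. This hull is closed. If the claim failed, strict separation would give $r$ and $\lambda\ge0$ with

$$\mathbb E_P[r]-\lambda H(X^n|R)>\mathbb E_{P_u}[r]-\lambda H(P_u)\qquad\text{for all }u.$$

These finitely many inequalities survive a small increase of $\lambda$, so we may take $\lambda>0$. Dividing by $\lambda$ contradicts (16).

Hence some distribution of $U$ gives the output law $P$ and satisfies $H(X^n|U)\le H(X^n|R)$. This is (13). Together with (3) and (5), it yields $(1-P_e)\log M\le nC+1$. ∎

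We remark that the quantum correlations themselves need not be classically reproducible. Two idle times can select two arbitrary measurements on $A$, and these can violate a Bell inequality. Theorem 1 states that such correlations do not reduce the leakage.

## V. Non-Signaling Assisted Capacity

In this section, we consider the binary channel with any finite $E_{max}\ge1$ and $0<q<1$.

### A. The Genie Rate

Maximizing the entropy of the inputs given the harvests is a control problem. Its optimality equation, for a number $g$ and a function $h$ on $\{0,\dots,E_{max}\}$, is

$$g+h(\ell)=\mathbb E\big[\zeta(\min\{\ell+E_1,E_{max}\})\big],\qquad\zeta(s)=\log\sum_{x\in\{0,1\},\,x\le s}2^{h(s-x)}. \tag{17}$$

A solution exists by the following result of [14]. Let $\mathcal T:\mathbb R^d\to\mathbb R^d$ be monotone and commute with the addition of constants. Draw an edge $\ell\to\ell'$ if $\mathcal T(\lambda\mathbf 1_{\ell'})(\ell)\to\infty$ as $\lambda\to\infty$. If this graph is strongly connected, then $\mathcal Th=g+h$ has a solution. For (17), all edges between neighboring levels are present, because $0<q<1$.

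Define the policy $p^*(x|s)=2^{h(s-x)-\zeta(s)}$ for feasible $x$. Let $P^*(x^n|e^n)=\prod_ip^*(x_i|s_i)$ on feasible sequences, and $P^*=0$ elsewhere. For every feasible sequence,

$$-\log P^*(X^n|E^n)=ng+h(L_0)-h(L_n)+\sum_{i=1}^n\big[\zeta(S_i)-g-h(L_{i-1})\big]. \tag{18}$$

By (17), the last sum is a zero-mean martingale with bounded increments under *any* causal encoder. Hence, for every $\delta>0$ and uniformly over causal encoders,

$$\Pr\Big[\,\big|-\tfrac1n\log P^*(X^n|E^n)-g\big|>\delta\Big]\to0. \tag{19}$$

### B. Capacity

The next theorem is the counterpart of [11, Thm. 1] for a state that has memory and depends on the inputs. As in [8], [11], the resource either accepts and returns the message, or rejects and returns a wrong one. We make it causal by arithmetic coding.

**Theorem 2.** *For the noiseless binary channel with any finite $E_{max}\ge1$ and $0<q<1$, we have $C_{NS}=g$. For $E_{max}=1$, this is the genie bound (1).*

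**Proof:** For the converse, fix $\delta>0$. For each $e^n$, at most $2^{n(g+\delta)}$ sequences satisfy $P^*(x^n|e^n)\ge2^{-n(g+\delta)}$. By condition 2, each of them has $\sum_w\mathsf Q(x^n,w|w,e^n,x^n)\le1$. By conditions 1 and 3, the encoder's marginal is causal, so by (19) the other sequences contribute $o(1)$ to (6). Thus $1-P_e\le2^{n(g+\delta)}/M+o(1)$, and $C_{NS}\le g$.

For achievability, given $(w,e^n,y^n)$, order $\{0,1\}^n$ lexicographically, ranking the symbol $y_i$ first in position $i$. Partition $[0,1)$ in this order into intervals of lengths $P^*(x^n|e^n)$. Draw $\Xi$ uniformly from $[0,1)$, and let $X^n$ be the sequence whose interval contains $\Xi$. Set $\hat W=w$ if $\Xi<1/M$. Otherwise, choose $\hat W$ uniformly from the other $M-1$ messages.

The law of $X^n$ is $P^*(\cdot|e^n)$ and $\hat W$ is uniform, so conditions 1 and 2 hold. The union of the intervals with prefix $x^i$ depends only on $(x^i,e^i,y^i)$, so condition 3 holds. The interval of $y^n$ starts at 0. Therefore (6) gives

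$$1-P_e=\sum_{e^n,x^n}p(e^n)\min\Big\{P^*(x^n|e^n),\frac1M\Big\}\ge\Pr\Big[P^*(X^n|E^n)\le\frac1M\Big].$$

By (19), this tends to 1 when $M\le2^{n(g-\delta)}$.

For $E_{max}=1$, put $p_0=p^*(1|1)$. The two equations in (17) become $g=-q\log p_0=-\log(1-p_0)$. Hence

$$H_2(p)\le-p\log p_0-(1-p)\log(1-p_0)=g\,\frac{q+p(1-q)}{q}$$

with equality at $p=p_0$. Thus $g$ equals (1). ∎

### C. Entanglement Does Not Achieve the Genie Rate

For $E_{max}\ge2$, a 1 need not empty the battery, and Theorem 1 does not apply. Lemma 1 still separates the two kinds of assistance. The classical form of the comparison (20) below is known in channel simulation [15], [16].

**Theorem 3.** *For the noiseless binary channel with any finite $E_{max}\ge1$ and $0<q<1$, we have $C_{EA}<C_{NS}$.*

**Proof:** Divide time into blocks of length $k=E_{max}+2$, padding the code with zeros if needed. Let $O_j$ consist of the inputs in block $j$ and the leftover $L_{jk}$. Then $I(R;X^n)\le\sum_jI(R;O_j|O^{j-1})$.

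Condition on a value of $O^{j-1}$, which fixes the initial leftover $\ell$. The harvests $\mathbf E$ in block $j$ remain independent of $R$. The inputs in the block follow some causal feasible law $P(\cdot|\mathbf e)$. Given $\mathbf e$, they determine $O_j$.

For each value $o$ of $O_j$, let $p_o(\theta)$ be the non-increasing step function of Lemma 1 formed from the numbers $\Pr[O_j=o|\mathbf e]$. Let $G_o(\theta)=\int_0^\theta p_o$. Since $f(\Pr[O_j=o])=\int_0^1p_of'(G_o)\,d\theta$, (7) and Lemma 1 give

$$I(R;O_j)\le\sum_o\int_0^1p_o(\theta)\log\frac{\theta}{G_o(\theta)}\,d\theta=H(O_j|\mathbf E)-\Gamma(P) \tag{20}$$

where

$$\Gamma(P)=\sum_o\int_0^1p_o(\theta)\log\frac{G_o(\theta)}{\theta\,p_o(\theta)}\,d\theta.$$

As $p_o$ is non-increasing, $\Gamma(P)\ge0$, with strict inequality if some $p_o$ takes two different positive values. The function $\Gamma$ is also continuous in $P$. Indeed, its $o$th term equals $f(G_o(1))-\int f(p_o)-\int p_of'$, and $p_o$ depends continuously on $P$ in the supremum norm.

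We next show that $\Gamma(P^*)>0$, where $P^*$ is now the $k$-slot law started from $\ell$. Consider the input $1^\ell0^{k-\ell}$ and the harvests $0^{k-2}10$ and $0^{k-2}01$. In both cases the input is feasible and the final leftover is 1, so $O_j$ is the same. The two conditional probabilities are positive, and their ratio is $p^*(0|1)<1$.

Taking expectations in (18) over the block gives

$$H(O_j|\mathbf E)=kg+h(\ell)-\mathbb E[h(L_{jk})]-D(P\|P^*|\mathbf E).$$

The last term is continuous on the compact set of causal feasible laws, and vanishes only at $P^*$. Hence $\Gamma(P)+D(P\|P^*|\mathbf E)\ge\delta$ for all $P$ and $\ell$, where $\delta>0$ depends only on $q$ and $E_{max}$.

Averaging over $O^{j-1}$ and summing over $j$, the terms in $h$ telescope. We obtain $I(R;X^n)\le n(g-\delta/k)+O(1)$, and (5) completes the proof. ∎

## VI. Extension to Larger Alphabets

### A. The Ternary Channel and Full-Battery Symbols

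**Theorem 4.** *Consider a noiseless energy harvesting channel with any i.i.d. harvests, in which every symbol costs either $0$ or $E_{max}$. Then $C_{EA}=C$. In particular, this holds for the ternary channel of [1].*

**Proof:** Let there be $m_0$ free and $m_1\ge1$ costly symbols, the case $m_1=0$ being immediate from (5). Let $\tilde X_i$ indicate that $X_i$ is costly.

A costly symbol requires a full battery and leaves it empty. The time $Z$ needed to refill the battery therefore depends only on later harvests. Lemma 2 holds for any distribution of $Z$, so the proof of Theorem 1 applies to $\tilde X^n$. It gives a random strategy $U$ with the same law of $\tilde X^n$ and with $I(U;\tilde X^n)\ge I(R;\tilde X^n)$. Writing $N=\sum_i\tilde X_i$, we obtain

$$I(R;X^n)\le I(U;\tilde X^n)+\mathbb E\big[N\log m_1+(n-N)\log m_0\big].$$

Now append to $U$, for each slot, an independent uniform free symbol and an independent uniform costly symbol, and send whichever $\tilde X_i$ calls for. The mutual information of this strategy equals the right side. The result follows from (3) and (5). ∎

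### B. A Channel Where Entanglement Helps

In any energy harvesting channel, the sets of affordable symbols are nested. One might expect this alone to make entanglement useless. We show that it does not. The value of leftover energy can be shaped so that the sets of *worthwhile* symbols form an odd cycle.

We use the pentagon channel of [10, Thm. 1 and Sec. 4.1]. Its state is a uniform edge of a 5-cycle, known causally to the encoder, which must send an endpoint of that edge. Its unassisted capacity is $0.8$. With one Bell pair per use, it can be converted to a binary symmetric channel of capacity $1-H_2(\sin^2(\pi/20))>0.834$. In this conversion, the endpoint sent is uniform on the edge, whatever the input bit.

Let $E_{max}=20$, $\epsilon=2^{-16}$, $K=48$ and $\Lambda=K/\epsilon$. There are ten costs, and $2^{w(c)}$ symbols of cost $c$, where

$$w(c)=\begin{cases}Kc,&c\in\{0,1,2,3,4\}\\ \Lambda c,&c\in\{10,11,15,19,20\}.\end{cases}$$

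The harvest is 20 with probability $1-\epsilon-\epsilon^2$, and 10 with probability $\epsilon$. With probability $\epsilon^2$, it is a *small* harvest $b$, uniform on $\{1,2,3,4,9\}$. Define

$$R_0=20\Lambda(1-\epsilon-\epsilon^2)+10K+\epsilon^2K\,\mathbb E[b].$$

**Theorem 5.** *For this noiseless energy harvesting channel,*

$$C\le R_0+0.825\,\epsilon^2<R_0+0.834\,\epsilon^2\le C_{EA}.$$

**Proof:** We call cost 20 *regular* for harvest 20, and cost 10 regular for harvest 10. For a small harvest $b$, a cost $c\le4$ is regular if $b-c\in\{0,1,5,9\}$. All other choices are irregular. For $b=1,2,3,4,9$, the regular costs are

$$\{0,1\},\quad\{1,2\},\quad\{2,3\},\quad\{3,4\},\quad\{4,0\}$$

which are the edges of a pentagon.

For achievability, the encoder spends 20 after harvest 20. After a small harvest, it chooses a regular cost using the entangled pentagon scheme. After harvest 10, it spends $10+b-c$ if the previous slot had a small harvest $b$ and cost $c$, and spends 10 otherwise. These choices are feasible.

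In each slot, the choice among the symbols of the selected cost $c$ carries $w(c)$ bits without error. These bit counts are bounded and 1-dependent, so their average converges to

$$20\Lambda(1-\epsilon-\epsilon^2)+\epsilon\Lambda\big(10+\epsilon^2\,\mathbb E[b-c]\big)+\epsilon^2K\,\mathbb E[c]=R_0$$

where the expectations refer to a slot with a small harvest. The decoder recognizes these slots by their costs. A code for the binary symmetric channel, sent across them, adds the rate $0.834\,\epsilon^2$.

For the converse, take an unassisted code. Let $c_i=\kappa(X_i)$, and let $\beta_i$ be the probability that $c_i$ is irregular for $E_i$. The variable $U_i=(W,c^{i-1})$ is independent of $E_i$, and

$$I(W;X^n)\le\sum_{i=1}^n\big(I(U_i;c_i)+\mathbb E[w(c_i)]\big). \tag{21}$$

Let $c_i'=c_i$ if $c_i$ is regular. Otherwise, let $c_i'$ be a fixed regular cost for $E_i$. Then $c_i'$ reveals whether the harvest is 20, 10 or small, and in the last case it is an output of the pentagon channel. By Shannon's formula [6], $I(U_i;c_i')\le0.8\,\epsilon^2$.

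To bound $H(c_i|c_i')$, we use the cross entropy with the distribution that gives relative weight 1 to $c_i'$ and $2^{-K}=\epsilon^3$ to each other cost. This yields $H(c_i|c_i')\le K\beta_i+\log(1+9\epsilon^3)$. Hence

$$I(U_i;c_i)\le0.8\,\epsilon^2+K\beta_i+13\epsilon^3. \tag{22}$$

It remains to bound $\mathbb E[w(c_i)]+K\beta_i$ on average. Let $\nu(\ell)$ be the largest element of $\{0,1,5,9,10\}$ not exceeding $\ell$, and let $\gamma=33K\epsilon$. Define

$$\Phi(\ell)=K\nu(\ell)+\gamma\mathbf 1\{\ell>0\},\qquad J_i=w(c_i)+\Phi(L_i)+K\,\mathbf 1\{c_i\text{ is irregular}\}.$$

The last two terms of $J_i$ total at most $12K$, which is less than $\Lambda$. With $\ell=L_{i-1}$, we have the following upper bounds on $J_i$.

| Harvest | $\ell=0$ | $\ell>0$ |
|---|---|---|
| $20$ | $20\Lambda$ | $20\Lambda$ |
| $10$ | $10\Lambda$ | $\Lambda(10+\nu(\ell))+12K$ |
| small $b$ | $Kb+\gamma$ | $21\Lambda$ |

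In the first row, cost 20 gives $20\Lambda$, and any other cost gives at most $19\Lambda+12K$. In the second row with $\ell=0$, cost 10 gives $10\Lambda$, and any other feasible cost gives at most $16K$. With $\ell>0$, the largest affordable cost is $10+\nu(\ell)$. In the third row with $\ell=0$, we have $c_i+\nu(b-c_i)\le b$, with a deficit of at least 1 if $c_i$ is irregular. The last entry follows from $w\le20\Lambda$.

Averaging over the harvest, $\mathbb E[J_i|L_{i-1}=0]\le R_0+\epsilon^2\gamma$. For $\ell>0$,

$$\mathbb E[J_i|L_{i-1}=\ell]\le R_0+K\nu(\ell)+12K\epsilon+21K\epsilon=R_0+\Phi(\ell).$$

Summing over $i$, and using $\Phi(L_0)=0$ and $\Phi\ge0$, we get

$$\sum_{i=1}^n\big(\mathbb E[w(c_i)]+K\beta_i\big)\le n(R_0+33K\epsilon^3). \tag{23}$$

By (21)–(23) and Fano's inequality, $C\le R_0+\epsilon^2(0.8+1597\epsilon)<R_0+0.825\,\epsilon^2$. ∎

The alphabet in this example is enormous and the proven gain is tiny. Its role is to show that Theorem 4 fails without an assumption on the channel.

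## VII. Numerical Results

Theorems 1 and 2 identify both assisted capacities of the BEHC with quantities that have already been evaluated. Table I takes $C$ from [5] and the genie bound from [1].

| $q$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $C_{EA}=C$ | 0.2342 | 0.4571 | 0.6109 | 0.7435 | 0.8846 |
| $C_{NS}=C^{genie}$ | 0.2600 | 0.5184 | 0.6942 | 0.8326 | 0.9483 |

*Table I. Assisted capacities of the BEHC, in bits per channel use.*

At these harvesting rates, non-signaling assistance increases the capacity by 7 to 14 percent. None of this increase is available from entanglement.

## VIII. Conclusion

We have asked whether correlations shared in advance can replace knowledge of the battery at the decoder. For the noiseless binary channel with a unit battery and i.i.d. harvests, entanglement leaves the capacity unchanged, while non-signaling correlations raise it to the genie bound. For larger finite batteries and $0<q<1$, we have found the non-signaling assisted capacity of the binary channel and shown that entanglement does not reach it. We have also shown that entanglement is useless on noiseless channels whose costly symbols all take a full battery, and that it can help when symbols have intermediate costs. We have not determined whether $C_{EA}=C$ for the binary channel with $E_{max}\ge2$, or for a unit battery with channel noise.
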